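# Minimax Rates for Gradient TD Learning with General Smooth Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zou and Zhou (2021) showed that non-linear TDC drives the squared gradient of the mean-square projected Bellman error (MSPBE) to zero at rate $O(1/\sqrt T)$. We determine how far this rate can be improved, under their assumptions and with i.i.d. samples, by algorithms that evaluate the approximator at one parameter per sample, as TDC does. The minimax rate is
$$\Theta\left(\frac1T+\frac{\eta^{5/2}}{\sqrt T}\right),$$
where $\eta$ measures the irreversibility of the target policy's transition operator. There is no logarithmic gap. Thus non-linear TDC is optimal over the full problem class, and the lower bound already holds for finite on-policy problems of fixed parameter dimension. For reversible and nearly reversible problems the optimal rate is $1/T$. We give one algorithm that attains the minimax rate for every $\eta$ without knowing it.

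## 1 Introduction

Temporal difference (TD) learning can diverge when the value function is approximated non-linearly (Tsitsiklis and Van Roy, 1997). Non-linear TDC (Maei et al., 2009) avoids this by following the gradient of the MSPBE $J$. Wang et al. (2021) proved that with $T$ i.i.d. samples its output satisfies $\mathbb E\|\nabla J\|^2=O(1/\sqrt T)$.

This is the optimal rate for general stochastic non-convex optimization in high dimension (Arjevani et al., 2023), but that does not make it optimal for the MSPBE. The MSPBE is a structured sum of squares, the algorithm observes Hessians of the approximator, and the assumptions of Wang et al. force the parameter dimension to be bounded.

In this paper we show that the answer is governed by reversibility, and we find the exact dependence.

### 1.1 Challenges and Contributions

**The moving tangent plane costs one derivative.** The approximator has a Lipschitz Hessian, and observing it might be expected to permit variance reduction. We show that the MSPBE can nevertheless encode any bounded function with a Lipschitz gradient. The function is stored in the tilt of the tangent plane, so the observed Hessians give only first-order information about it.

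**A lower bound for every level of irreversibility.** The encoding requires a TD update that never vanishes. We obtain one by letting the chain rotate with probability of order $\eta$. Bounded noise and an information bound in fixed dimension then give $\Omega(\eta^{5/2}/\sqrt T)$.

**A matching algorithm.** We combine a TD warm start, trust-region Gauss–Newton steps and one accurate correction. The rate is $O(1/T)$ whenever $\eta\le T^{-1/5}$, and this threshold is sharp.

### 1.2 Related Work

**Non-linear gradient TD.** Rates of order $T^{-1/2}$ were also obtained by Xu and Liang (2021), Qiu et al. (2020) and Zeng and Doan (2024). Qiu et al. reach $T^{-2/3}$ by evaluating each sample at two iterates. Our lower bound shows that the second evaluation is indispensable in general, while our upper bound is faster than $T^{-2/3}$ for small $\eta$. We know of no earlier lower bound matching the rate of non-linear TDC.

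**Reversibility.** Ollivier (2018) showed that TD is a gradient method on reversible chains, and our warm start rests on this fact. Brandfonbrener and Bruna (2020) relate the convergence of TD to a degree of reversibility. Our rotating chain is inspired by the spiral example of Tsitsiklis and Van Roy (1997).

**Lower bounds in fixed dimension.** Zhou et al. (2026) and Ou et al. (2026) proved that gradient descent has the optimal query exponent in fixed dimension when replies are exact. The nested random paths of Lemma 3 are of the kind introduced there, and Ou et al. also compare paths with a common prefix. Periodic hard functions appear in Hollender and Zampetakis (2023). We need bounded functions and noisy, spatially averaged replies, so we prove our version in full.

**Other tools.** We use the smoothing of Lasry and Lions (1986) and the classical mollifier extension from trace theory. Our algorithm tracks a mean through its stochastic derivative, as in Arjevani et al. (2020). Stochastic Gauss–Newton methods for general compositions were analyzed by Tran-Dinh et al. (2020).

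## 2 Preliminaries

### 2.1 Markov Decision Process

Consider an MDP $(\mathcal S,\mathcal A,\mathsf P,r,\gamma)$ with $0<\gamma<1$, a target policy $\pi$ and a behavior policy $\pi_b$ with stationary distribution $\mu$. Let $\rho(s,a)=\pi(a|s)/\pi_b(a|s)$. The samples $O=(s,a,r,s')$ are i.i.d., with $s\sim\mu$, $a\sim\pi_b(\cdot|s)$ and $s'\sim\mathsf P(\cdot|s,a)$.

Let $P$ be the transition operator of $\pi$ and $P^*$ its adjoint in $L^2(\mu)$. The *irreversibility* of the problem is
$$\tfrac\gamma2\,\|P-P^*\|_{L^2(\mu)}.$$
In the on-policy case it lies in $[0,\gamma]$, and it vanishes exactly when the chain is reversible.

### 2.2 Function Approximation

For a smooth family $\{V_\theta:\theta\in\mathbb R^N\}$, write $\phi=\nabla V_\theta(s)$ and $\delta=r+\gamma V_\theta(s')-V_\theta(s)$. The MSPBE, with projection onto the tangent plane at $\theta$, is
$$J(\theta)=b_\theta^\top A_\theta^{-1}b_\theta,\qquad b_\theta=\mathbb E[\rho\delta\phi],\qquad A_\theta=\mathbb E[\phi\phi^\top].$$

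The *jet* of a function at $\theta$ consists of its value, gradient and Hessian there. A *single-evaluation algorithm* runs for $T$ rounds. In round $t$ it sees $O_t$ and $\rho_t$, chooses any $\theta_t$, and receives the jets of $V_\cdot(s_t)$ and $V_\cdot(s_t')$ at $\theta_t$. It has no other access to $V$. Its randomness, memory, computation and final output $\hat\theta$ are unrestricted.

This class contains TD, GTD2 and TDC, with arbitrary step sizes, mini-batches, momentum, preconditioning and averaging.

## 3 Minimizing the MSPBE with One Evaluation per Sample

Let $m(\theta)=(b_\theta,A_\theta)$. One round gives unbiased estimates of $m(\theta)$ and $\nabla m(\theta)$, namely $(\rho\delta\phi,\phi\phi^\top)$ and its derivative in $\theta$.

Under the assumptions below, $m$ takes values in a known compact set. Fix a smooth, compactly supported map $\Phi$ that equals $(b,A)\mapsto A^{-1/2}b$ near this set. Then $J=\|z\|^2$, where $z=\Phi(m)$ has Jacobian $D=\Phi'(m)\nabla m$. Given estimates of $m$ and $\nabla m$, we form estimates $\hat z,\hat D$ by substitution. Every average in Algorithm 1 uses fresh samples.

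> **Algorithm 1.** Input: $T$ and the constant $M$ of Section 3.1.
>
> **Stage 1.** From $\theta=0$, take $\lceil\sqrt T\rceil$ steps $\theta\leftarrow\theta+\hat b/(5M^2)$, where each $\hat b$ estimates $b_\theta$ from $\lceil\sqrt T\rceil$ samples. Let $\theta_0$ be the iterate with the smallest $\|\hat b\|$. With this $\hat b$, set
> $$\lambda=\min\{1,\|\hat b\|+T^{-1/5}\},\quad \ell=(\lambda/T)^{1/4},\quad B=\lceil\ell^{-2}\rceil,\quad H=\lceil\lambda\ell^{-2}\rceil.$$
>
> **Stage 2.** Estimate $m(\theta_0)$ by $\hat m_0$ from $T$ samples. For $k=0,\dots,H-1$:
> 1. Estimate $\nabla m(\theta_k)$ from $B$ samples, and use $\hat m_k$ to form $\hat z_k,\hat D_k$.
> 2. Choose $d_k\in\arg\min_{\|d\|\le\ell}\|\hat z_k+\hat D_kd\|$. Set $\theta_{k+1}=\theta_k+d_k$ and $g_k=\|\hat D_k^\top(\hat z_k+\hat D_kd_k)\|$.
> 3. Average $B$ one-sample estimates of $\nabla m(\theta_k+Ud_k)d_k$, each with an independent $U\sim\mathrm{Unif}[0,1]$. Add the result to $\hat m_k$ to obtain $\hat m_{k+1}$.
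>
> **Stage 3.** Draw $W$ uniformly from the $\lceil H/2\rceil$ indices with the smallest $g_k$. Form estimates $\tilde z,\tilde D$ from $T$ samples at $\theta_{W+1}$.
>
> **Output:** $\hat\theta=\theta_{W+1}-(\tilde D^\top\tilde D+\lambda I)^{-1}\tilde D^\top\tilde z$.

### 3.1 Non-asymptotic Error Bounds

We use the i.i.d. assumptions of Wang et al. (2021), with one constant $M\ge1$ for all bounds.

**Assumption 1 (Boundedness and smoothness).** For all $s$ and $\theta$, the value, gradient and Hessian of $V_\theta(s)$ have norm at most $M$, and the Hessian is $M$-Lipschitz in $\theta$.

**Assumption 2 (Non-singularity).** $A_\theta\succeq I/M$ for all $\theta$.

**Assumption 3 (Bounded ratios and rewards).** $\rho\le M$ and $0\le r\le M$.

Taking the trace of $A_\theta$ shows that $N\le M^3$. Let $\mathcal C(M,\gamma,\eta)$ be the class of problems with discount $\gamma$ and irreversibility at most $\eta$ that satisfy these assumptions.

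**Theorem 1.** There are absolute constants $M_0,c>0$ with the following property. For every $\gamma\in(0,1)$, $\eta\in[0,\gamma]$, $T\ge1$ and every single-evaluation algorithm with $T$ rounds, some finite on-policy problem in $\mathcal C(M_0,\gamma,\eta)$ with $N\le82$ satisfies
$$\mathbb E\|\nabla J(\hat\theta)\|^2\ge c\left(\frac1T+\frac{\eta^{5/2}}{\sqrt T}\right).$$

**Theorem 2.** Algorithm 1 is a single-evaluation algorithm using at most $14T$ samples. For every $\eta\ge0$ and every problem in $\mathcal C(M,\gamma,\eta)$, on-policy or off-policy,
$$\mathbb E\|\nabla J(\hat\theta)\|^2\le C_M\left(\frac1T+\frac{\eta^{5/2}}{\sqrt T}\right),$$
where $C_M$ depends only on $M$.

**Corollary 1.** Fix $M\ge M_0$, and let $0\le\eta\le\gamma$. The minimax number of rounds needed for $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$ on $\mathcal C(M,\gamma,\eta)$ is $\Theta(\epsilon^{-1}+\eta^5\epsilon^{-2})$ for small $\epsilon$.

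**Remark 1.** For every fixed $\eta>0$, the i.i.d. rate of Wang et al. is optimal in $T$. No change of step sizes, time-scales or update rule improves it without additional access to the approximator.

**Remark 2.** The term $\eta^{5/2}/\sqrt T$ persists when the MDP is known and all transitions are shown in advance. It is a cost of search by local evaluations. The term $1/T$ is statistical.

## 4 Proof Sketch

**Step 1.** We construct a bounded random function $F$ with Lipschitz gradient. Its gradient has norm at least of order $K^{-1/2}$, except near the end of a hidden path. The path can be cut at order $K$ places, and any query is informative about only a bounded number of the cuts in total.

**Step 2.** We extend $F(x)$ to a function $h_0(x,y)$ with one more derivative, such that $\partial_yh_0=\pm(1+F)$ when $y\in\pi\mathbb Z$. We place $h=\sigma^3h_0(\cdot/\sigma)$ in the approximator, with $\sigma\asymp\sqrt\eta$. A rotation of strength $\eta$ dominates $\nabla h$, so $b_\theta$ never vanishes. Away from the end of the path we get $\|\nabla J\|^2\gtrsim\sigma^6/K$.

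**Step 3.** The Hessian of $h$ carries a signal of size $\sigma/\sqrt K$, hidden in noise of size one. Passing all cuts takes order $K^2/\sigma^2$ rounds. The choice $K\asymp\sigma\sqrt T$ gives the lower bound $\sigma^5/\sqrt T$.

**Step 4.** For the upper bound, TD reaches $\|z\|\lesssim\lambda\lesssim\eta+T^{-1/5}$. Stage 2 then makes the gradient of order $\lambda\ell$, apart from a term $D^\top\varepsilon$ caused by the tracking error $\varepsilon$. The damped step of Stage 3 removes this term, and $(\lambda\ell)^2=\lambda^{5/2}/\sqrt T$.

## 5 Conclusion

With one evaluation per sample, the rate of non-linear TDC is optimal in the worst case. Near reversibility it can be improved by exactly the factor $\eta^{5/2}$, until the statistical limit $1/T$ is reached.

**Limitations.** The results concern i.i.d. samples. Along a single trajectory TDC evaluates each state at two consecutive iterates, which Theorem 1 does not cover. We have not optimized the dimension 82 or the dependence on $M$.

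# Appendix

In Appendices A and B, $c$ and $C$ are positive absolute constants that may change between lines. The $C^{k,1}$ norm bounds the derivatives of order at most $k$ and their Lipschitz constants.

## A Useful Lemmas

### A.1 An Extension That Gains a Derivative

**Lemma 1.** For $F\in C^{1,1}(\mathbb R^{81})$, let $\mathcal EF(x,\tau)=\tau\,\mathbb EF(x+\tau Z)$, where $Z$ is standard Gaussian. Then $\mathcal EF$ is odd in $\tau$, and $\partial_\tau\mathcal EF(x,0)=F(x)$. On $|\tau|\le1$,
$$\|\mathcal EF\|_{C^{2,1}}\le C\|F\|_{C^{1,1}},\qquad \|\mathrm{jet}_{(x,\tau)}\mathcal EF\|^2\le C\,\mathbb E\big[(F^2+\|\nabla F\|^2)(x+\tau Z)\big].$$

*Proof.* Evaluate $F$ and $\nabla F$ at $x+\tau Z$. For smooth $F$, differentiation and Gaussian integration by parts give
$$\nabla_x\mathcal EF=\tau\mathbb E[\nabla F],\qquad\partial_\tau\mathcal EF=\mathbb E[F+\tau Z^\top\nabla F],\qquad\nabla_x^2\mathcal EF=\mathbb E[\nabla F\,Z^\top],$$
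$$\partial_\tau\nabla_x\mathcal EF=\mathbb E[(\|Z\|^2-80)\nabla F],\qquad\partial_\tau^2\mathcal EF=\mathbb E[(\|Z\|^2-80)Z^\top\nabla F].$$
The right sides involve only $F$ and $\nabla F$, so the identities extend to $C^{1,1}$ by mollification. They imply the first bound directly and the second by Cauchy–Schwarz. ∎

### A.2 Bounded Noise

**Lemma 2.** Let $\xi$ be uniform on a Euclidean unit ball, and let $\chi(\xi)=(1-\|\xi\|^2)_+$. For $\|v\|,\|v'\|\le1/4$, the KL divergence between the laws of $\xi+\chi(\xi)v$ and $\xi+\chi(\xi)v'$ is at most $C\|v-v'\|^2$.

*Proof.* The map $\chi v$ is $\frac12$-Lipschitz and vanishes outside the ball. Hence $S_v(\xi)=\xi+\chi(\xi)v$ is a bijection of the ball, and $\|S_v^{-1}-S_{v'}^{-1}\|_\infty\le2\|v-v'\|$. Relative to the uniform law, the image has density $(1-2v^\top S_v^{-1})^{-1}\in[2/3,2]$. The two densities therefore differ by at most $C\|v-v'\|$. Now bound KL by the chi-square divergence. ∎

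### A.3 Hard Functions in Fixed Dimension

**Lemma 3.** For every sufficiently large $K$ there is a random $f:\mathbb R^{81}\to\mathbb R$, determined by a finite list of independent *offsets*, together with $n\ge cK$ functions $f_i$, each determined by a sublist $\mathcal F_i$. Let $\mathbb E_i$ and $\mathbb P_i$ integrate over the offsets outside $\mathcal F_i$. For all values of the offsets and every $x$:

1. $f$ and all $f_i$ are bounded by $CK$ and have $C$-Lipschitz gradients.
2. $\mathbb P_i(\|\nabla f(x)\|<1/3)\le1/10$ for every $i$.
3. $\sum_iW_i(x)\le C$, where $W_i=\mathbb E_i[(f-f_i)^2+\|\nabla f-\nabla f_i\|^2]$.

*Proof.* We first work in $\mathbb R\times\mathbb R^{40}$, with *time* coordinate $t$, *lateral* coordinate $u$, and $e=(1,0)$.

**Step 1: scales.** Fix a large absolute constant $R_*$. Put $R_{j_*}=K^{2/3}$ and $R_{j-1}=R_j^{7/8}$ for $2\le j\le j_*$, choosing $j_*$ so that $R_*\le R_1<R_*^{8/7}$. Set $R_0=L_0=0$ and $w_j=3R_j^{3/4}$. Let $B_j$ be the largest integer such that
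$$L_j:=B_j(L_{j-1}+R_j)+6R_j\le R_j^{3/2}.$$
For large $R_*$ we have $L_j\ge R_j^{3/2}/2$, and each of $R_{j-1},w_j,w_{j+1}$, when defined, is at most $R_j/100$. For $j\ge2$,
$$B_j\le2R_j^{3/16},\qquad L_j\le B_jL_{j-1}(1+14R_j^{-5/16}).$$
Since $\sum_jR_j^{-5/16}\le C$, the products $n_j=B_1\cdots B_j$ satisfy $cL_j\le n_j\le L_j$. Set $n=n_{j_*}$.

**Step 2: blocks.** A level-0 block is a point, called a *leaf*. For $j\ge1$, write $R=R_j$ and draw independent offsets $\zeta_1,\dots,\zeta_{B_j+1}$ uniformly from the lateral ball of radius $R/100$. In coordinates centered at its start, the path of a level-$j$ block consists of:

- a *lead-in* from $(0,0)$ to $(3R,0)$;
- for $k=1,\dots,B_j$, a straight *link* of duration $R$ ending at lateral position $\zeta_k$, followed by an independent level-$(j-1)$ block;
- a link of duration $R$ ending at lateral position $\zeta_{B_j+1}$;
- a *lead-out* of duration $2R$, parallel to $e$.

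The block also has a convex *chamber*, with apex $(R,0)$:
$$S=\{(t,u):t\le L_j-R,\ \|u\|\le\min(t-R,R)\}.$$
Its *wall* is the subset where the second inequality is an equality. The *core* of the block consists of its links and sub-blocks, including their chambers.

By induction, the block lies in $[0,L_j]\times\{\|u\|\le R\}$ and its core lies in $[3R,L_j-2R]\times\{\|u\|\le R/50\}$. Hence
$$\text{the ball of radius }R/2\text{ about any core point lies in }S.\tag{1}$$
Take one top block, of level $j_*$, starting at the origin, and delete its lead-out. The resulting path is the graph of a $\frac1{25}$-Lipschitz function $\Gamma(t)$. The time intervals of all pieces are deterministic.

**Step 3: labels.** Consider three kinds of labelled points $p$:

- path points, with label $0$;
- points of a chamber, with label $1+2(t(p)-t_{\rm apex})$;
- *background* points $p\in\mathbb R^{41}$, with label $1+t(p)+2\|p\|_1$.

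A location may carry several labels. Define
$$q(y)=\min_p\{\mathrm{label}(p)+\|y-p\|^2\}.$$
The *slope* of a minimizer $p$ is $\nu=2(y-p)-e$. We claim:
$$\text{if a minimizer }p\text{ is in the core of a level-}j\text{ block, then }\|y-p\|<w_j.\tag{2}$$
Otherwise, move $p$ a distance $w_j$ toward $y$. This lowers $\|y-p\|^2$ by at least $w_j^2$. By (1) the new point is in the block's chamber, where all labels are below $w_j^2$, a contradiction.

In the situation of (2), $y$ itself lies in that chamber, so $q(y)<w_j^2$. Background labels within distance $w_{j_*}$ of the top block are below $w_{j_*}^2$. The same argument therefore gives $\|y-p\|<w_{j_*}$ and $q(y)<w_{j_*}^2$ for any path or chamber minimizer.

**Step 4: slopes stay away from zero.** Suppose the final endpoint of the path is not a minimizer at $y=(t,u)$. We find $v$ with $\|v\|\le\sqrt5$ and $v^\top\nu\ge1$ for every slope $\nu$ at $y$.

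A chamber minimizer has $\nu\in e+N_S(p)$, where $N_S$ is the normal cone. It is never the apex, which also carries label 0. If it is off the wall, call it *flat*; then $\nu\in[1,\infty)e$. If it is on the wall, the normal cone lies in the cone generated by $e$, $(0,\mathbf n)$ and $(-1,\mathbf n)$. Here $\mathbf n=(u-a)/\|u-a\|$, and $a$ is the lateral position of the chamber's axis. In both cases $(1,2\mathbf n)^\top\nu\ge1$.

A background minimizer has slope $2y-e$ with each coordinate clipped to $[-2,2]$. In particular, it is within distance 7 of $y$.

*Case 1: $t\le1/4$.* Only background points and points of the top lead-in can minimize. Their slopes have time component at most $-1/2$. Take $v=-2e$.

In the remaining cases $t>1/4$, so the start of the path is not a minimizer.

*Case 2: some background point minimizes.* This point lies outside the top chamber, whose labels are smaller than the background labels. By (1) and (2), no point of the top core minimizes. Take $v=(1,2\mathbf n)$ with $\mathbf n=u/\|u\|$, or $\mathbf n=0$ if $u=0$. This handles the top chamber.

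A lead-in minimizer has $\nu=(-1,2u)$ and $\|u\|^2=q(y)\ge1$, so $v^\top\nu\ge3$. For the background slope, the lateral part contributes non-negatively, and the time component is at least 1 if $t\ge1$. If $t<1$, the path point $(t,0)$ gives $\|u\|^2\ge q(y)\ge1$. The lateral part then contributes at least 4, and the time component is at least $-1/2$.

*Case 3: no background point minimizes, but a wall point $p$ of a level-$j$ chamber does.* Use that block's coordinates, with $R=R_j$. Step 3 gives $\sqrt{q(y)}\le R/100$, so all minimizers are within $R/50$ of $p$. No other wall is that close. For ancestors and descendants this follows from (1), and all other chambers are separated from $p$ in time by at least $R$.

Take $v=(1,2u/\|u\|)$, which handles all chamber minimizers. If a path point also minimizes, its lateral norm is at most $R/50$, so that of $p$ is at most $R/25$. Thus $p$ is on the conical part of the wall, with $R\le t(p)\le R+R/25$. The path point must then be interior to the lead-in. As in Case 2, $v^\top\nu\ge3$.

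*Case 4: only path points and flat points minimize.* If there is no path minimizer, take $v=e$. Otherwise let $d=\sqrt{q(y)}$ be the distance to the path. Any nearest point $(\tau,\Gamma(\tau))$ satisfies $|t-\tau|\le d/25$, by one-sided differentiation in $\tau$.

If $d<1$, there is no flat minimizer, and $v=-2e$ works. If $d\ge1$, fix one nearest point $(\tau_0,\Gamma(\tau_0))$ and let $\mathbf n$ be the direction of $u-\Gamma(\tau_0)$. Every nearest point has
$$\mathbf n^\top(u-\Gamma(\tau))\ge(1-\tfrac1{25}-\tfrac2{625})d\ge0.9d.$$
So $v=(1,2\mathbf n)$ gives $v^\top\nu\ge3.6d-0.08d-1\ge1$, and it also handles flat points.

**Step 5: smoothing.** Define
$$G(x)=\max_y\{q(y)-t(y)-2\|x-y\|^2\}.$$
Since $q(y)-\|y\|^2$ is concave, the maximizer $y(x)$ is unique and 2-Lipschitz. Hence $\nabla G(x)=4(y(x)-x)$ is $C$-Lipschitz. By the optimality condition and Danskin's theorem, $\nabla G(x)$ is a convex combination of the slopes at $y(x)$.

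If $\|\nabla G(x)\|<1/3$, then Step 4 and (2) place $x$ within $2w_{j_*}$ of the final endpoint. Given all offsets except the last one of the top block, this has probability at most
$$(200w_{j_*}/R_{j_*})^{40}\le1/10.\tag{3}$$

Any closed subfamily of labelled points containing the background defines $q'\ge q$, $G'$ and $y'(x)$ in the same way, with the same regularity. Using $y'(x)$ as a candidate in the definition of $G(x)$ gives
$$0\le G'(x)-G(x)\le q'(y'(x))-q(y'(x)).\tag{4}$$

**Step 6: truncation.** For leaf $i$, let $\mathcal F_i$ consist of the offsets that determine the path up to that leaf. Define $q_i,G_i$ using the background, this part of the path, and the chambers of all blocks started so far. These depend only on $\mathcal F_i$.

Let $I_j$ be the level-$j$ block containing the leaf. The omitted points are covered by sets $U_j$ in the cores of the $I_j$. The set $U_j$ consists of the lead-out of $I_{j-1}$, if $j\ge2$, and all later links and sub-blocks of $I_j$.

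Suppose $G_i(x)>G(x)$, and let $y=y_i(x)$. By (4), a minimizer for $q(y)$ lies in some $U_j$. By (2), $y$ is within $w_j$ of $U_j$. It therefore lies in the chamber of $I_j$, which was retained, so $q_i(y)<w_j^2$. The slopes of $q_i$ at $y$ then have norm at most $2w_j+1$, and hence $\|x-y\|\le w_j$. We conclude that
$$0\le G_i(x)-G(x)\le\max_jw_j^2\,\mathbf 1\{\operatorname{dist}(x,U_j)\le2w_j\}.\tag{5}$$

Next we show
$$\mathbb P_i(\operatorname{dist}(x,U_j)\le2w_j)\le CR_j^{3/16-5}.\tag{6}$$
This is trivial for $j=1$, since $R_1\le C$. For $j\ge2$, the set $U_j$ has at most $2B_j+1$ pieces, each a sub-block or a segment.

- A sub-block lies within lateral distance $R_{j-1}$ of an axis that is uniform in a ball of radius $R_j/100$. It comes within $2w_j$ of $x$ with probability at most $C((R_{j-1}+w_j)/R_j)^{40}\le CR_j^{-5}$.
- For a segment, let $\tau$ be the time in its interval nearest to $t(x)$. Coming within $2w_j$ of $x$ forces $\|u(x)-\Gamma(\tau)\|\le3w_j$. Now $\Gamma(\tau)$ contains, with coefficient at least $1/2$, an offset outside $\mathcal F_i$ of radius at least $R_{j-1}/100$. This is either the last offset of the preceding sub-block or the offset at which the link ends. The probability is at most $C(w_j/R_{j-1})^{40}\le CR_j^{-5}$.

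A union bound proves (6).

The event in (6) also requires $t(x)$ to be interior to the time interval of $I_j$. For fixed $x$ and $j$, this holds for at most $n_j$ leaves. Moreover, $G_i-G$ is non-negative with $C$-Lipschitz gradient, so $\|\nabla(G_i-G)\|^2\le C(G_i-G)$. Therefore (5) and (6) give
$$\sum_i\mathbb E_i\big[(G_i-G)^2+\|\nabla(G_i-G)\|^2\big](x)\le C\sum_jn_jw_j^4R_j^{3/16-5}\le C\sum_jR_j^{-5/16}\le C.\tag{7}$$

**Step 7: boundedness.** Let $G_\emptyset$ be the function defined by the background alone. A coordinatewise computation gives $G_\emptyset(x+e/2)=\frac34+\sum_ag(x_a)$, where $g(\tau)=2\tau^2$ for $|\tau|\le\frac12$ and $g(\tau)=2|\tau|-\frac12$ otherwise. By (4) and Step 3, the function $\Delta=(G-G_\emptyset)(\cdot+e/2)$ is bounded by $CK$ and supported in a ball of radius $CK$ about the origin.

Let $\Lambda$ be a large constant multiple of $K$. Define $\tilde g\in C^{1,1}(\mathbb R)$ by
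$$\tilde g(\tau+k\Lambda)=(-1)^k\big(g(\tau)-g(\Lambda/2)\big),\qquad|\tau|\le\Lambda/2,\ k\in\mathbb Z.$$
For each $k\in\mathbb Z^{81}$, fix 41 coordinates on which $(-1)^{k_a}$ has a common value $\varsigma$. On the cube $\|x-\Lambda k\|_\infty\le\Lambda/2$, split $x-\Lambda k$ into these coordinates $x'$ and the rest $x''$, and set
$$f(x)=\sum_{a=1}^{81}\tilde g(x_a)+\varsigma\,\varphi(x''/\Lambda)\,\Delta(x').$$
Here $\varphi$ is a fixed smooth cutoff, equal to 1 on $[-\frac18,\frac18]^{40}$ and supported in $[-\frac14,\frac14]^{40}$. Define $f_i$ in the same way from $G_i$.

The added terms vanish near the faces of the cubes, so property 1 holds. Property 3 follows from (7). If $\|x''\|_\infty>\Lambda/8$, some partial derivative of $f$ has modulus at least $2-CK/\Lambda\ge1$. Otherwise $\nabla_{x'}f=\varsigma\nabla G(x'+e/2)$, and (3) gives property 2. ∎

## B Proof of Theorem 1

Sections B.1–B.3 prove the bound $c\eta^{5/2}/\sqrt T$ when $\eta T\ge1$. Section B.4 proves the bound $c/T$, which dominates otherwise.

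### B.1 The Problem Instance

Let $N=82$ and $\sigma=c_0\sqrt\eta$, where $c_0\le1/2$ is a small absolute constant fixed in B.2. Take $f$ from Lemma 3, with $K$ fixed in B.3. For $(x,y)\in\mathbb R^{81}\times\mathbb R$, define
$$F(x)=\frac{c_0}{K}f(\sqrt Kx),\qquad h_0(x,y)=\sin y+\mathcal EF(x,\sin y),\qquad h(\theta)=\sigma^3h_0(\theta/\sigma).$$
Property 1 implies $\|\nabla f\|\le C\sqrt K$, so $\|F\|_{C^{1,1}}\le Cc_0$. By Lemma 1,
$$\|h_0-\sin y\|_{C^{2,1}}\le Cc_0,\qquad\|h\|_{C^{2,1}}\le C.\tag{8}$$
Define $h_i$ in the same way from $f_i$. It satisfies the same bounds.

**Noise features.** Let
$$\Psi(\theta)=C_0\big(\cos k^\top\theta,\ \sin k^\top\theta\big)_{k\in\{-1,0,1\}^N}\in\mathbb R^{d_0}.$$
Then $\|\Psi\|$ is constant, and $\nabla\Psi^\top\nabla\Psi$ is a constant multiple of $I$.

The linear map $Q_\theta:\xi\mapsto\mathrm{jet}_\theta(\xi^\top\Psi)$ is onto at $\theta=0$, because the features span $1$, $\sin\theta_a$, $\cos\theta_a$ and $\sin\theta_a\sin\theta_b$ for $a\ne b$. Translation acts orthogonally on the features, so the pseudo-inverse satisfies $\|Q_\theta^+\|\le C/C_0$ for all $\theta$. By (8), we can fix $C_0$, independently of $c_0$, so that
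$$v(\theta,\beta):=Q_\theta^+\,\mathrm{jet}_\theta\cos(h+\beta)$$
has norm at most $1/4$ for all $\theta$ and $\beta$. The same holds for $v_i$, defined from $h_i$.

By Carathéodory's theorem, some finitely supported law $\varpi$ on the unit sphere of $\mathbb R^{d_0+2}$ has the same moments up to degree four as the uniform law. Draw independent Haar orthogonal matrices $\Omega_1,\dots,\Omega_{8T^2}$ of that dimension.

**The MDP.** There is one action. A state is $s=(\alpha,\beta,\iota,\omega)$. Under $\mu$ its components are independent: $\alpha$ and $\beta$ are uniform on $\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, $\iota$ is uniform on $\{1,\dots,8T^2\}$, and $\omega\sim\varpi$. The reward is $1-\sin\beta$.

Let $\xi(s)$ be the first $d_0$ coordinates of $\Omega_\iota\omega$. This projection maps the uniform law on the sphere to the uniform law on the ball. So for every choice of the matrices, $\xi$ has under $\mu$ the moments of the uniform ball up to degree four. In particular, $\bar\chi=\mathbb E\chi(\xi)$ and $\kappa=\frac12\mathbb E\chi(\xi)^2$ are absolute constants.

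Let $p=2\bar\chi\sigma^2/\gamma\le1/2$. With probability $p$, a transition replaces $\alpha$ by $\alpha+\pi/2$ modulo $2\pi$ and redraws the other components. Otherwise it redraws the whole state. Then $\mu$ is stationary, and the irreversibility is at most $\gamma p\le\eta$.

**The approximator.** Set
$$V_\theta(s)=\cos(\theta_N+\alpha)+\chi(\xi)\cos(h(\theta)+\beta)+\xi^\top\Psi(\theta).\tag{9}$$
Products of different summands, or of their derivatives, vanish on averaging over $\alpha$ or $\beta$. Hence $\mathbb EV_\theta^2$ is constant and $\mathbb E[V_\theta\phi]=0$. Also $PV_\theta=-p\sin(\theta_N+\alpha)$ and $\mathbb E[r\phi]=\frac12\bar\chi\cos(h)\nabla h$. This gives
$$b_\theta=\frac{\bar\chi}2\big(2\sigma^2e_N+\cos(h)\nabla h\big),\qquad A_\theta=A^\circ+\kappa\nabla h\nabla h^\top,\tag{10}$$
where $A^\circ=\frac12e_Ne_N^\top+\nabla\Psi^\top\mathbb E[\xi\xi^\top]\nabla\Psi$ is a fixed positive diagonal matrix. By (8)–(10), Assumptions 1–3 hold with an absolute constant $M_0$.

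### B.2 The Gradient of the MSPBE

**Lemma 4.** If $c_0$ is small enough, then at every $\theta=\sigma(x,y)$,
$$\|\nabla J(\theta)\|\ge c\,\sigma^3K^{-1/2}\|\nabla f(\sqrt Kx)\|.$$

*Proof.* By (10), $J(\theta)=\frac14\bar\chi^2\sigma^4J_0(x,y)$, where
$$J_0=\bar b^\top\big(A^\circ+\kappa\sigma^4\nabla h_0\nabla h_0^\top\big)^{-1}\bar b,\qquad\bar b=2e_N+\cos(\sigma^3h_0)\nabla h_0.$$
This is a fixed smooth function of $(\sigma,h_0,\nabla h_0)$. Let $a_0=A^\circ_{NN}$. Comparing with $\sigma=0$ and $h_0=\sin y$, and using (8), we obtain
$$\big\|J_0-(2+\cos y)^2/a_0\big\|_{C^{1,1}}\le Cc_0.\tag{11}$$

The function $h_0$ is odd in $y$ about each $y_0\in\pi\mathbb Z$. Since $A^\circ$ is diagonal, $J_0$ is even about $y_0$, so $\partial_yJ_0(x,y_0)=0$. Let $y_0$ be the multiple of $\pi$ nearest to $y$. For small $c_0$, (11) gives
$$|\partial_yJ_0(x,y)|\ge\frac2{a_0}|\sin y|-Cc_0|y-y_0|\ge c|y-y_0|.$$
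Consequently,
$$\|\nabla J_0(x,y_0)\|\le\|\nabla J_0(x,y)\|+C|y-y_0|\le C\|\nabla J_0(x,y)\|.$$

On $y=y_0$ we have $h_0=0$ and $\nabla h_0=\tau e_N$, with $\tau=\pm(1+F(x))$. Thus
$$J_0(x,y_0)=\frac{(2+\tau)^2}{a_0+\kappa\sigma^4\tau^2}.$$
For small $c_0$, the derivative of this expression in $\tau$ is at least $c$. Hence $\|\nabla J_0(x,y_0)\|\ge c\|\nabla F(x)\|$. Fixing $c_0$ and undoing the scalings proves the lemma. ∎

### B.3 The Information Bound

With probability at least $3/4$, the $2T$ sampled states have distinct indices $\iota$. Given such states, their vectors $\xi$ are independent and uniform on the ball. So, at a cost of $1/4$ in probability, we may study the experiment in which every sampled state receives a fresh uniform $\xi$. Let $\mathbb P$ be its law. Let $\mathbb Q_i$ be the law with $h_i$ in place of $h$, with all offsets still drawn.

Apart from the known first summand of (9), the jet returned for a state is $Q_\theta(\xi+\chi(\xi)v(\theta,\beta))$. By Lemma 2, the KL divergence between the replies under $\mathbb Q_i$ and $\mathbb P$ in one round, given all offsets, is at most
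$$C\max_\beta\|v-v_i\|^2\le C\|\mathrm{jet}_\theta(h-h_i)\|^2.$$
Derivatives of $h$ of order at most two carry a factor of at most $\sigma$. By Lemma 1, the $\mathbb E_i$-average of this divergence at $\theta=\sigma(x,y)$ is therefore at most
$$k_i(\theta):=C_1\frac{\sigma^2}K\,\mathbb E_ZW_i\big(\sqrt K(x+Z\sin y)\big),$$
for an absolute constant $C_1$. The function $k_i$ depends only on $\mathcal F_i$, and property 3 gives
$$\sum_ik_i(\theta)\le C\sigma^2/K\quad\text{for all }\theta.\tag{12}$$

Write the output as $\hat\theta=\sigma(\hat x,\hat y)$, and call the run a *success* if $\|\nabla f(\sqrt K\hat x)\|<1/3$. For a fixed $i$, abort the run just before any query that would make $\sum_tk_i(\theta_t)$ exceed $1/50$.

Under $\mathbb Q_i$, the offsets outside $\mathcal F_i$ are independent of $\mathcal F_i$ and the run. This has two consequences.

- By property 2, success without abortion has $\mathbb Q_i$-probability at most $1/10$.
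- By the chain rule, the joint laws of the offsets and the stopped run satisfy $\mathrm{KL}(\mathbb Q_i\|\mathbb P)\le1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

Hence, for the original run,
$$\mathbb P(\text{success})\le\frac15+\mathbb P\Big(\sum_tk_i(\theta_t)>\frac1{50}\Big).$$
Average over $i$, and apply Markov's inequality, (12) and $n\ge cK$:
$$\mathbb P(\text{success})\le\frac15+\frac{C\sigma^2T}{K^2}.$$

Choose $K=C_2\sigma\sqrt T$ with $C_2$ large. The right side is then at most $1/4$. Since $\eta T\ge1$, this $K$ is also large enough for Lemma 3.

In the actual experiment the algorithm therefore fails with probability at least $1/2$. Lemma 4 gives
$$\mathbb E\|\nabla J(\hat\theta)\|^2\ge c\sigma^6/K\ge c\eta^{5/2}/\sqrt T$$
on average over the offsets and the matrices $\Omega_\iota$. Some fixed choice of them attains this bound.

### B.4 The Statistical Term

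Let $N=1$, with one action and i.i.d. states $(\alpha,X)$, so the irreversibility is zero. Here $\alpha$ is uniform on the same four angles, and $X\in\{0,1\}$ has conditional mean $\frac12+\frac14\cos(\theta_*+\alpha)$. Take reward $X$ and $V_\theta=\cos(\theta+\alpha)$. Then
$$A_\theta=\tfrac12,\qquad b_\theta=-\tfrac18\sin(\theta-\theta_*),\qquad J'(\theta)=\tfrac1{32}\sin2(\theta-\theta_*).$$
Consider $\theta_*=\pm c_1/\sqrt T$ for a small absolute constant $c_1$. Each round contributes KL divergence at most $Cc_1^2/T$, so the two experiments are within total variation $1/2$. For every $\theta$, the two values of $J'(\theta)^2$ sum to
$$(1-\cos4\theta\cos4\theta_*)/1024\ge c/T.$$
Integrating against the minimum of the two output laws shows that one of the two risks is at least $c/T$. This completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

In this appendix constants depend only on $M$; recall that $N\le M^3$. The one-sample estimates of $m$ and $\nabla m$ are bounded, and $z$ and $D$ are bounded and Lipschitz. The error in $\hat z$ is at most $C$ times the error in $\hat m$. The error in $\hat D$ is at most $C$ times the sum of the errors in the estimates of $m$ and $\nabla m$.

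Since $T^{-1/5}\le\lambda\le1$,
$$\ell\le\lambda^{3/2},\qquad T^{-1/2}\le\lambda\ell,\qquad\lambda\le H\ell^2\le2\lambda,\qquad HB\le4T.\tag{13}$$
The three stages use at most $4T$, $9T$ and $T$ samples.

### C.1 The TD Stage

Let
$$\psi(\theta)=\mathbb E\big[\tfrac12V_\theta(s)^2-\tfrac\gamma2\rho V_\theta(s)V_\theta(s')-\rho rV_\theta(s)\big].$$
This function is bounded and $5M^2$-smooth. Moreover,
$$b_\theta+\nabla\psi(\theta)=\tfrac\gamma2\,\mathbb E_\mu\big[\phi\cdot(P-P^*)V_\theta\big],$$
which has norm at most $M^2\eta$.

By Hoeffding's inequality, all estimates in Stage 1 satisfy $\|\hat b-b_\theta\|\le T^{-1/5}$, except with probability $C\sqrt Te^{-cT^{1/10}}\le C/T$. Since $\nabla J$ is bounded, the exceptional event contributes at most $C/T$ to the risk. From now on, condition on an outcome of Stage 1 outside this event.

By smoothness and Young's inequality, each TD step decreases $\psi$ by at least
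$$\frac1{5M^2}\Big(\tfrac14\|\hat b\|^2-\|\hat b+\nabla\psi\|^2\Big).$$
Summing gives $\min\|\hat b\|^2\le C(T^{-1/2}+\eta^2+T^{-2/5})$. Hence
$$\lambda\le C(\eta+T^{-1/5}),\qquad\|z(\theta_0)\|\le C\lambda.\tag{14}$$

### C.2 Tracking Error Analysis

Write $X=O_*(a)$ if $(\mathbb E\|X\|^p)^{1/p}\le C_pa$ for every $p\in[1,\infty)$. Such bounds can be added and multiplied, by the Minkowski and Hölder inequalities. Put $z_k=z(\theta_k)$ and
$$\varepsilon_k=\hat z_k-z_k,\qquad E_k=\hat D_k-D(\theta_k),\qquad\tau_k=\|z_{k+1}-z_k-\hat D_kd_k\|.$$

Each update of $\hat m_k$ is conditionally unbiased for $m(\theta_{k+1})-m(\theta_k)$. So $\hat m_k-m(\theta_k)$ is a sum of martingale differences: $T$ of size at most $C/T$, and at most $HB$ of size at most $C\ell/B$. By Azuma's inequality it is $O_*(T^{-1/2}+\ell\sqrt{H/B})$.

The estimate of $\nabla m(\theta_k)$ has error $O_*(B^{-1/2})$, and $\tau_k\le\ell\|E_k\|+C\ell^2$. With (13), uniformly in $k$,
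$$\varepsilon_k=O_*(\ell\sqrt\lambda),\qquad E_k=O_*(\ell),\qquad\tau_k=O_*(\ell^2).\tag{15}$$

### C.3 The Gauss–Newton Stage

Let $u_k=\hat D_kd_k$. By the optimality condition for $d_k$, the vector $\hat D_k^\top(\hat z_k+u_k)$ is a non-positive multiple of $d_k$, and it vanishes unless $\|d_k\|=\ell$. Thus $\langle\hat z_k+u_k,u_k\rangle=-\ell g_k$, and
$$\begin{aligned}\|z_k+u_k\|^2&=\|z_k\|^2-2\ell g_k-2\langle\varepsilon_k,u_k\rangle-\|u_k\|^2\\&\le\|z_k\|^2-2\ell g_k+\|\varepsilon_k\|^2.\end{aligned}\tag{16}$$
In particular, $\|z_{k+1}\|\le(\|z_k\|^2+\|\varepsilon_k\|^2)^{1/2}+\tau_k$. By induction, all $\|z_k\|$ and $\|z_k+u_k\|$ are at most
$$R:=\Big(\|z_0\|^2+\sum_k\|\varepsilon_k\|^2\Big)^{1/2}+\sum_k\tau_k.$$
By (13)–(15), $R=O_*(\lambda)$.

Now $\|z_{k+1}\|^2\le\|z_k+u_k\|^2+2R\tau_k$, so summing (16) gives $2\ell\sum_kg_k\le3R^2$. At least $H/2$ indices have $g_k\ge g_W$. Hence
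$$g_W\le\frac{3R^2}{H\ell}=O_*(\lambda\ell).\tag{17}$$
For any non-negative variables $X_k$ determined by Stage 2, we have $\mathbb EX_W\le\frac2H\sum_k\mathbb EX_k$. So (15) also holds at $k=W$.

### C.4 The Final Correction

The estimates $\tilde z,\tilde D$ have errors $O_*(T^{-1/2})=O_*(\lambda\ell)$. Together with (15) and $\ell\le\lambda$, this gives
$$\tilde z+\varepsilon_W=\hat z_W+u_W+O_*(\lambda\ell),\qquad\tilde D=\hat D_W+O_*(\ell).$$
Both $\tilde z$ and $\hat z_W+u_W$ are $O_*(\lambda)$. Hence (17) yields
$$\tilde D^\top\tilde z=-\tilde D^\top\varepsilon_W+O_*(\lambda\ell).$$

Let $d=\hat\theta-\theta_{W+1}$. Since $\|(\tilde D^\top\tilde D+\lambda I)^{-1}\tilde D^\top\|\le1/(2\sqrt\lambda)$,
$$\|d\|\le\frac{\|\varepsilon_W\|}{2\sqrt\lambda}+O_*(\ell)=O_*(\ell).$$
The step $d$ minimizes $\|\tilde z+\tilde Dd\|^2+\lambda\|d\|^2$. Therefore
$$\tilde D^\top(\tilde z+\tilde Dd)=-\lambda d,\qquad\|\tilde z+\tilde Dd\|\le\|\tilde z\|=O_*(\lambda).$$
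Because $D$ is Lipschitz, $z(\hat\theta)=\tilde z+\tilde Dd+O_*(\lambda\ell)$ and $D(\hat\theta)=\tilde D+O_*(\ell)$. It follows that
$$\nabla J(\hat\theta)=2D(\hat\theta)^\top z(\hat\theta)=O_*(\lambda\ell).$$
Finally, by (14),
$$\mathbb E\|\nabla J(\hat\theta)\|^2\le C\lambda^2\ell^2=\frac{C\lambda^{5/2}}{\sqrt T}\le C\left(\frac{\eta^{5/2}}{\sqrt T}+\frac1T\right).$$
Adding the contribution of the exceptional event in C.1 completes the proof of Theorem 2. ∎
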